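\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Star}{\mathsf{Star}}

\title{A Max-Flow Min-Cut Theorem for Quantum Key Distribution Networks with Finite Key Banks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trusted-node Quantum Key Distribution (QKD) networks whose relays can carry only a bounded amount of secret information from one slot to the next. Link keys arrive in an arbitrary pattern, the end users have unrestricted storage, and authenticated public communication is free. For any set of unicast sessions of which every two share a user, we determine the information-theoretic capacity region on every sample path. It is the cut region of a time-expanded graph in which time is \emph{undirected}. A policy called \emph{Mix-and-Erase} attains it, with failure probability exponentially small in the key length. Its relays compute no routes and see only their own links, yet it matches the best protocol that knows the future. For one pair of users, a nearly optimal variant sends no more classical traffic in either direction of a link than that link generates keys, apart from a header. We also find where this optimality ends. When bank sizes may vary with time, the best competitive ratio of any causal protocol is exactly $m/(2(m-1))$ for a multicast session of $m$ users and exactly $1/2$ for two disjoint unicast sessions. In the same setting, every causal policy based on routing or key swapping loses a factor exponential in the number of nodes in the worst case, even for one pair.
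\end{abstract}

\begin{IEEEkeywords}
Quantum Key Distribution, Secure capacity, Finite memory, Network coding, Online algorithms.
\end{IEEEkeywords}

\section{Introduction}\label{intro}
\IEEEPARstart{Q}{uantum} key distribution (QKD) supplies the two ends of a link with information-theoretically secure keys. Its range is short, so distant users rely on trusted relays. Since different links produce keys at different, random times, a relay must hold secrets while it waits for its other links. These secrets need protected storage, and operators have good reason to keep such storage small and to clear it often.

Akhtar, Krishnakumar, Vishnu, and Sinha \cite{tqd} analyzed such networks with unlimited storage. If link $e$ has key rate $\eta_e$ and classical capacity $\gamma_e$, hop-by-hop routing supports the flows of the graph with capacities $\min(\gamma_e,\eta_e)$. Their Tandem Queue Decomposition (TQD) policy attains this region by shortest-path computations on a global vector of virtual queues. They also observe that TQD can discard stale keys at no cost in throughput. That variant still keeps unbounded queues of plaintext packets, which need the same protection as keys.

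This leaves a basic question. If \emph{everything} secret that a relay stores must fit in a finite bank, what is the capacity over all protocols, and how much control is needed to reach it? A relay with a full bank must make irreversible choices before it knows which links will produce keys next. One would therefore expect a hard control problem. We show that, for a single source, no control is needed.

\paragraph*{Related work} The policies of \cite{tqd,zhou} are based on Lyapunov drift, with \cite{tqd} building on \cite{umw}. Their benchmark is the long-run throughput of routing. Secret key capacities of static sources, without memory limits, are studied in \cite{maurer,cn,pin}. Their connection with network coding is developed in \cite{chan,kato,ando}, and simulating a network code with one-time pads is a standard device \cite{kato}.

The closest result is due to Haeupler, Kim, and M\'edard \cite{hkm}. For ordinary packet networks with finite buffers, they prove that random linear coding \cite{km,ho} attains the min-cut of the \emph{directed} time-expanded graph on every schedule. That cut does not give the capacity of a key network, where useful paths can move both forward and backward in time. The answers for multicast also differ: causality is free in \cite{hkm}, whereas here it has a price. Splitting each undirected edge equally between its two directions is a known way to obtain half of a cut \cite{lll}. We recover the other half by running both directions through one code. Random operations at helpers also yield undirected min-cut formulas for entanglement \cite{how,rtn}, with a three-party analysis in \cite{nw}. Our relay rule is a classical counterpart of that idea.

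\paragraph*{Our contributions} Throughout, relays are trusted and users have unrestricted storage. Public communication is unrestricted except in item 2.
\begin{enumerate}
\item For unicast sessions of which every two share a user, the capacity region on every sample path is the cut region of an undirected space-time graph. A local policy attains it (Theorem~\ref{cap}). This covers one pair, one source with many destinations, anycast, and all unicast traffic among three users.
\item For one pair, the classical load can be kept within the amount of key generated, link by link and in each direction, at an arbitrarily small loss (Theorem~\ref{load}).
\item For one pair and i.i.d.\ key generation, we obtain the capacity for every choice of constant bank sizes (Theorem~\ref{iid}).
\item With time-varying banks, we find the optimal competitive ratios for multicast and for two disjoint sessions. The session patterns in item 1 are the only unicast patterns for which knowing the future never helps (Theorem~\ref{ratio}).
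\item Coding is necessary. Uncoded policies can lose an exponential factor when banks are emptied periodically. They can be strictly suboptimal even with constant banks and keys that are i.i.d.\ over time (Theorem~\ref{uncoded}).
\end{enumerate}

Section~\ref{model} sets up the model and Section~\ref{char} states the capacity theorem. Sections~\ref{design} and \ref{analysis} describe and analyze the policy. Section~\ref{ext} treats multicast and disjoint sessions, and Section~\ref{compare} compares coding with routing. The impossibility proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{model}
\subsection{Network Model}
The network is a connected undirected graph $\mathcal G(V,E)$ with $n$ nodes. The nodes in $A=\{1,\dots,m\}$, $m\ge2$, are \emph{users}, and the others are \emph{relays}. All nodes follow the protocol. They share an authenticated public channel, whose record $F$ is seen by an eavesdropper. The network operates for a frame of $T$ slots.

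\subsection{Quantum Keys: Generation, Storage, and Erasure}
A \emph{unit} is $\ell$ bits. In slot $t$, link $e$ gives its two endpoints $K_e(t)$ uniform units of key, independent of everything else. The array $\bm K=(K_e(t))$ of non-negative integers is the \emph{sample path}. It is arbitrary, but does not depend on the nodes' random choices.

Each node $v$ has a private state $W_v$, initially empty, to which its fresh keys are appended. At the end of slot $t$, the state of a relay $v$ must fit in $B_v(t)$ units. The integer bank sizes $B_v(t)$ are fixed in advance, with $B_v(T)=0$. The limit applies to keys, plaintext, and every other secret. Unprotected storage is unlimited and counts as part of $F$. Working memory within a slot is not restricted.

\subsection{Traffic Model}
A \emph{session} $c\in\mathcal C$ is a set of at least two users who want a common key. It is \emph{unicast} if $|c|=2$. By the one-time pad, a key of $r_c$ units carries $r_c$ units of confidential data over the public channel.

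\subsection{Policy Space}
In each slot, a policy performs a finite sequence of steps of two kinds. In a \emph{local step}, a node replaces its state by a random function of its state and $F$. In a \emph{public step}, a node appends to $F$ a function of its state and $F$. All random variables take finitely many values. At the end of slot $T$, each user outputs its keys. Nonlinear and interactive protocols are thus allowed.

A policy is \emph{causal} if its steps in slot $t$ depend on $\bm K$ only through slots $1,\dots,t$. It may use the key counts of all links in these slots.

\begin{defi}[\textbf{Delivering a Vector}]
A policy delivers $\bm r=(r_c)$ with error $\varepsilon$ on $\bm K$ if the joint law of its outputs and $F$ is within total variation distance $\varepsilon$ of an ideal law. In an ideal law, the members of each session $c$ hold the same uniform key of $\lceil r_c\ell\rceil$ bits, and these keys and $F$ are mutually independent.
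\end{defi}

\begin{defi}[\textbf{Secure Capacity Region}]
Let $\Omega$ be a finite set of sample paths. A target $(\bm r(\bm K))_{\bm K\in\Omega}$ is achievable if, for every $\varepsilon>0$, there are an $\ell$ and one causal policy that delivers $\bm r(\bm K)$ with error $\varepsilon$ on every $\bm K\in\Omega$. The region $\bm\Lambda(\bm K)$ is the closure of the set of vectors achievable for $\Omega=\{\bm K\}$.
\end{defi}
Thus $\bm\Lambda(\bm K)$ describes what a clairvoyant policy can do.

\begin{defi}[\textbf{Optimal Competitive Ratio}]
For given users and sessions, $\rho^*$ is the supremum of all $\rho$ with the following property. For every network, frame length, choice of bank sizes, finite set $\Omega$, and selection $\bm r(\bm K)\in\bm\Lambda(\bm K)$, the target $\rho\,\bm r(\bm K)$ is achievable.
\end{defi}

\section{Characterization of the Secure Capacity Region}\label{char}
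The \emph{space-time graph} $\mathcal H$ is an undirected multigraph. It has one vertex for each user and a vertex $(v,t)$ for each relay and slot. For a user $i$, the symbol $(i,t)$ means the vertex $i$. There are
\begin{itemize}
\item $K_e(t)$ \emph{key edges} between $(u,t)$ and $(v,t)$ for each link $e=uv$, and
\item $B_v(t)$ \emph{bank edges} between $(v,t)$ and $(v,t+1)$ for each relay $v$ and $t<T$.
\end{itemize}
For $S\subseteq A$, let $\lambda(S)$ be the size of a minimum cut of $\mathcal H$ between $S$ and $A\setminus S$. When $m=2$, write $\lambda=\lambda(\{1\})$. Say that a set \emph{splits} another if it contains some but not all of its elements. Define
\[
\overline{\bm\Lambda}(\bm K)=\Big\{\bm r\ge\bm0:\sum_{c:\,S\text{ splits }c}r_c\le\lambda(S)\ \ \forall S\subseteq A\Big\}.
\]

To see why time is undirected, take the line $1-u-v-2$ with unit banks. Let the middle link produce a key in slot 1 and the outer links in slot 2. Both relays store the early key and later publish its XOR with their new key. The users obtain a common unit along a path that goes backward in time at $u$ and forward at $v$.

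If every two unicast sessions share a user, then either one user belongs to all of them (a \emph{star}), or they are the three pairs among three users (a \emph{triangle}).

\begin{theo}[Secure Capacity with Finite Banks]\label{cap}
The following hold for all networks, bank sizes, and sample paths.
\begin{enumerate}
\item \textbf{\emph{[Converse]}} For any sessions, $\bm\Lambda(\bm K)\subseteq\overline{\bm\Lambda}(\bm K)$.
\item \textbf{\emph{[Achievability]}} If the sessions form a star or a triangle, then $\bm\Lambda(\bm K)=\overline{\bm\Lambda}(\bm K)$. More precisely, let $\bm r\in\overline{\bm\Lambda}(\bm K)$ and let $d$ be a positive integer with $d\bm r$ integral. For a triangle, assume also that $d$ and the entries of $d\bm r$ are even. If $2d$ divides $\ell$, the causal policy of Algorithm~\ref{alg} delivers $\bm r$ with error at most
\[
3mN^2\,2^{-\ell/(2d)},\qquad N=2d\,|E(\mathcal H)|.
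\]
\end{enumerate}
\end{theo}
For one pair, $d=1$ gives exactly $\lambda$ units on every sample path and for every frame length. The converse is proved in Appendix~\ref{appA} and achievability in Section~\ref{analysis}.

\section{Designing a Capacity-Achieving Policy}\label{design}
\paragraph*{A counterexample} Paths cannot be chosen in advance. Suppose that in slot 1 a hub with no bank shares one unit with each of four relays that have unit banks. In slot 2, two of these relays each share a unit with user 1, and the other two with user 2. Whichever split occurs, $\lambda=2$.

If the hub pairs its keys by publishing two XORs, it gets nothing when the split keeps the pairs together. Sharing equally among the three pairings gives $4/3$. Suppose instead that the hub publishes the syndrome of its four keys under a $[4,2]$ MDS code. Then any two keys remain secret and determine the other two, so every split gives 2. The following policy extends this idea to the whole space-time graph.

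\subsection{The Mix-and-Erase (ME) Architecture}
In slot $t$, relay $v$ draws $B_v(t)$ new uniform units, and these are the only secrets it keeps. They act as a key shared with its own future. Every edge of $\mathcal H$ now carries an independent unit known at both ends.

Cut each unit into $2d$ symbols of $\mathbb F_q$, where $q=2^{\ell/(2d)}$. Replace each edge by $d$ arcs in each direction, and put one symbol on each arc. This gives a digraph $\vec{\mathcal H}$ with $N$ arcs and a uniform vector $\bm x\in\mathbb F_q^N$.

At the end of the frame, each user is assigned some \emph{inputs} and \emph{outputs}, in numbers specified in the proofs below. An input $w_j$ is a uniform symbol drawn privately by its owner. The policy uses three public matrices $M,P,Q$. The following entries are independent and uniform in $\mathbb F_q$, and all others are zero:
\begin{itemize}
\item $M_{ab}$, if arc $b$ enters the vertex that arc $a$ leaves;
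\item $P_{aj}$, if arc $a$ leaves the owner of input $j$;
\item $Q_{jb}$, if arc $b$ enters the owner of output $j$.
\end{itemize}
Each entry is drawn and published by the vertex concerned.

\begin{algorithm}
\caption{The Mix-and-Erase policy}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{(Refill)} In slot $t$, relay $v$ draws $B_v(t)$ new units.
\STATE \textbf{(Mix)} For each arc $a$ leaving $(v,t)$, it publishes $y_a=x_a-\sum_bM_{ab}x_b$.
\STATE \textbf{(Erase)} It erases all its secrets except the new units.
\STATE \textbf{(Inject)} At the end of slot $T$, for each arc $a$ leaving it, each user publishes $y_a=x_a-\sum_bM_{ab}x_b-\sum_jP_{aj}w_j$.
\STATE \textbf{(Decode)} Each user computes $\bm z=(I-M)^{-1}\bm y$ and its own outputs, which are its coordinates of $Q(\bm x-\bm z)$.
\end{algorithmic}
\end{algorithm}

A relay needs only $d$, its own keys, and its own bank size. It does not know the topology, the sessions, or the state of any other link. The vector $\bm r$ can be chosen after all relays have finished.

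\section{Analysis of the ME Policy}\label{analysis}
\subsection{Secrecy and Optimality}
The published values satisfy $\bm y=(I-M)\bm x-P\bm w$. Fix coefficients for which $I-M$ is invertible. For each value of $\bm w$, the map $\bm x\mapsto\bm y$ is a bijection. Hence \emph{$\bm w$ is independent of the public record}. A user knows $x_b$ on its incoming arcs, so it can compute its outputs, and
\[
Q(\bm x-\bm z)=\Gamma\bm w,\qquad \Gamma=Q(I-M)^{-1}P.
\]
The next lemma is the usual algebraic argument for random linear codes \cite{km,ho}.

\begin{lem}\label{linking}
Select $p$ inputs and $p$ outputs. Suppose that $\vec{\mathcal H}$ has $p$ non-empty arc-disjoint paths, the $j$th going from the owner of the $j$th input to the owner of the $j$th output. Then $I-M$ and the selected $p\times p$ submatrix $\Gamma'$ of $\Gamma$ are invertible with probability at least $1-3N/q$.
\end{lem}
\begin{IEEEproof}
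Let $P'$ and $Q'$ be the selected columns and rows. The polynomial
\[
\det(I-M)\cdot\det\begin{pmatrix}I-M&P'\\Q'&0\end{pmatrix}
\]
has degree at most $2N+p\le3N$. Where $I-M$ is invertible, it equals $\pm\det(I-M)^2\det\Gamma'$. Set to 1 the coefficients that lead from each input along its path to its output, and set all others to 0. Under this \emph{routing assignment}, $M$ is nilpotent and $\Gamma'=I$. The polynomial is therefore non-zero, and the Schwartz--Zippel lemma gives the bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of achievability in Theorem~\ref{cap}]
\emph{Stars.} Let user 1 be the center. For $i\ne1$, put $p_i=d\,r_{\{1,i\}}$, with $p_i=0$ if there is no such session. Put $p_1=\sum_{i\ne1}p_i$. User $i$ owns $p_i$ inputs and $p_i$ outputs.

A vertex set $U$ not containing user 1 has at least $d\lambda(U\cap A)\ge\sum_{i\in U\cap A}p_i$ outgoing arcs. By Menger's theorem, there are arc-disjoint paths to user 1, with $p_i$ of them starting at each $i\neq1$. Their reversals are also arc-disjoint. Apply Lemma~\ref{linking} to both families. Except with probability $6N/q$, the block of $\Gamma$ from the other users to user 1 and the block from user 1 to the other users are both invertible.

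The key of session $\{1,i\}$ consists of the inputs and outputs of user $i$. It has $2p_i$ symbols, or $r_{\{1,i\}}$ units. User 1 subtracts the contribution of its own inputs from its outputs and inverts the first block. It then knows $\bm w$, and hence every key. Invertibility of the second block makes the map from $\bm w$ to the list of keys a bijection. The keys are therefore jointly uniform and independent of $F$.

\emph{Triangles.} Let the three users be $1,2,3$, and put $p_{ij}=d\,r_{\{i,j\}}$. User $i$ owns $p_i=\sum_{j\ne i}p_{ij}$ inputs and as many outputs. Let $p=p_1+p_2+p_3$.

We use a consequence of Hu's two-commodity theorem \cite[Ch.~71]{schrijver}: in an undirected graph with integer capacities, integer demands that form a union of two stars and satisfy all cut conditions have a half-integral multiflow. Apply it to $\mathcal H$ with capacities $d/2$ and demands $p_{ij}/2$, and double the flow. Using each path in both directions gives $p\le N$ arc-disjoint paths in $\vec{\mathcal H}$, with $p_{ij}$ from $i$ to $j$ for each ordered pair.

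Let $Z_i$ be the $2p_i\times p$ matrix mapping $\bm w$ to the inputs and outputs of user $i$, and let $R_i$ be its row space. Let $Z$ be the $2p\times2p$ matrix of the map
\[
(f_1,f_2,f_3)\mapsto(f_1Z_1-f_2Z_2,\ f_2Z_2-f_3Z_3).
\]
It is invertible exactly when $\dim R_i=2p_i$ for all $i$ and $R_1\cap R_2\cap R_3=0$. Under the routing assignment, $R_i$ is spanned by the $2p_i$ coordinates that $i$ sends or receives. Each coordinate belongs to exactly two users, so $Z$ is invertible there. The entries of $\det(I-M)Z$ are polynomials of degree at most $N+1$. Hence $I-M$ and $Z$ are invertible except with probability $(N+2p(N+1))/q\le5N^2/q$.

In that case $\dim(R_i\cap R_j)\ge2p_i+2p_j-p=2p_{ij}$. The three intersections are linearly independent. Indeed, if $f_{12}+f_{13}+f_{23}=0$ with $f_{ij}\in R_i\cap R_j$, then each term lies in all three row spaces and vanishes. Users $i$ and $j$ take as their key the values on $\bm w$ of $2p_{ij}$ independent forms in $R_i\cap R_j$.

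Both failure probabilities are at most $3mN^2/q$. Rational points are dense in $\overline{\bm\Lambda}(\bm K)$, which completes the proof.
\end{IEEEproof}

\paragraph*{Discussion} Failure depends only on the public coefficients, so the users can detect it. Otherwise, agreement and secrecy are perfect.

\subsection{Load on the Classical Links}
Broadcasting $\bm y$ could overload the classical links. For one pair, it is enough to keep $\bm y$ in local unprotected storage.

\begin{theo}\label{load}
Let $m=2$, let $J>nT$ be an integer, and let $\varepsilon>0$. For arbitrarily large $\ell$, a variant of ME delivers $(1-nT/J)\lambda$ units with error $\varepsilon$ using only the links of $\mathcal G$. Apart from a header whose size is independent of $\ell$, link $e$ carries $\frac12\sum_tK_e(t)$ units in each direction. The same amount of confidential data can be sent from user 1 to user 2 with at most $\sum_tK_e(t)$ units in each direction.
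\end{theo}
\begin{IEEEproof}
Take $d=J$, and number the arcs in each direction of each edge by layers $1,\dots,J$. Set $M_{ab}=0$ unless the layer of $a$ is one more than that of $b$. Fix a power of two $q\ge6N/\varepsilon$, using a bound on $N$ valid for all sample paths under consideration. Treat each symbol as a vector over $\mathbb F_q$, with the same coefficients for all coordinates. The header brings the key counts and the coefficients to the users.

The equations $z_a=y_a+\sum_bM_{ab}z_b$ can now be solved layer by layer after the frame ends. The tail of $a$ computes $z_a$ and passes it to the head. On a bank edge, these are the same physical node. Each key edge costs $J$ symbols, or half a unit, in each direction.

The graph $\mathcal H$ has $\lambda$ edge-disjoint paths between the users, each with at most $nT$ edges. In each direction, such a path gives at least $J-nT$ arc-disjoint paths whose layer rises by one at every step. Give each user $(J-nT)\lambda$ inputs and as many outputs. The proof of Lemma~\ref{linking} applies to these paths, so each user recovers the other's inputs. The key is $\bm w$.

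To send data, user 1 uses half of it as its inputs and encrypts the other half with the inputs of user 2. The ciphertext follows the projections of the $\lambda$ paths to $\mathcal G$, with at most half a unit on each. This adds at most $\frac12\sum_tK_e(t)$ units on link $e$.
\end{IEEEproof}
The mean load per direction is thus at most $\eta_e$, apart from the header. This fits the key-limited regime $\gamma_e>\eta_e$ on full-duplex links.

\subsection{I.I.D. Key Generation}
Let $m=2$ and $B_v(t)=B_v$ for $t<T$. As in \cite{tqd}, let the vectors $(K_e(t))_{e\in E}$ be i.i.d.\ over slots, with $K_e(t)\le K_{\max}$ and means $\eta_e$. Define the capacity $C=\limsup_T\sup\mathbb E\,r(\bm K)/T$, where the supremum is over targets achievable on the support of $\bm K$. Write $\lambda_T$ for the min-cut of a frame of length $T$. Let $C_\infty$ be the min-cut between the users in $\mathcal G$ with capacities $\eta_e$, and assume $C_\infty>0$.

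\begin{theo}\label{iid}
For every $T$,
\[
\frac{\mathbb E\lambda_T}{T}\le C\le\frac{\mathbb E\lambda_T+\sum_vB_v}{T}.
\]
If the links are also independent and $0<\delta<1$, then $C\ge(1-\delta)C_\infty$ whenever every bank has size at least
\[
B=\frac{K_{\max}}{\delta}\ln\frac{2nK_{\max}}{\delta^2C_\infty}.
\]
\end{theo}
\begin{IEEEproof}
By Theorem~\ref{cap} with $d=1$, the best target is $\lambda_T$. Put $a_T=\mathbb E\lambda_T$. Deleting the bank edges after slot $T$ leaves two frames that meet only at the users. Hence
\[
a_T+a_{T'}\le a_{T+T'}\le a_T+a_{T'}+\textstyle\sum_vB_v,
\]
and Fekete's lemma gives the first claim.

Let $\theta=\delta/K_{\max}$. By convexity,
\[
\mathbb Ee^{-\theta K_e(t)}\le1-\frac{\eta_e(1-e^{-\delta})}{K_{\max}}\le e^{-\theta(1-\delta/2)\eta_e}.
\]
A cut of $\mathcal H$ is a sequence of $T$ cuts of $\mathcal G$, and pays at least $B$ whenever a relay changes side. Summing over all sequences gives
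\[
\mathbb Ee^{-\theta\lambda_T}\le2^n(1+e^{-\theta B})^{nT}e^{-\theta(1-\delta/2)C_\infty T}.
\]
Jensen's inequality now yields $C\ge(1-\delta/2)C_\infty-ne^{-\theta B}/\theta=(1-\delta)C_\infty$.
\end{IEEEproof}
With empty banks, $C=\mathbb E\lambda_1$. On a line of $h$ independent Bernoulli$(\eta)$ links, this is $\eta^h$, while $C_\infty=\eta$. Once plaintext is counted, secret storage cannot in general be dispensed with.

\section{Extension to Multicast and Disjoint Sessions}\label{ext}
For other traffic, a causal policy can fall short of a clairvoyant one. The same relay rule nevertheless has the best possible guarantee in the two basic cases.

\begin{theo}[The Price of Causality]\label{ratio}
Let bank sizes be allowed to vary with time.
\begin{enumerate}
\item For one session of all $m$ users, $\rho^*=\dfrac{m}{2(m-1)}$.
\item For unicast sessions, $\rho^*=1$ if every two share a user, and $\rho^*\le1/2$ otherwise. For exactly two disjoint sessions, $\rho^*=1/2$.
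\end{enumerate}
\end{theo}
\begin{IEEEproof}[Proof of the lower bounds]
For part 1, let $\lambda_*$ be the minimum of $\lambda(S)$ over non-empty proper subsets $S$ of $A$. By Theorem~\ref{cap}, no policy exceeds $\lambda_*$. Run ME with $d=m-1$, giving each user $\lambda_*$ inputs and $(m-1)\lambda_*$ outputs.

Fix a user $j$. A vertex set that contains some users but not $j$ has at least $(m-1)\lambda_*$ outgoing arcs. By Menger's theorem, there are arc-disjoint paths to $j$, with $\lambda_*$ from each other user. By Lemma~\ref{linking}, all users recover $\bm w$ except with probability $3mN/q$. This key has $m\lambda_*$ symbols, and a unit has $2(m-1)$ symbols.

For stars and triangles, let $\rho<1$. Choose rational vectors between $\rho\,\bm r(\bm K)$ and $\bm r(\bm K)$, and apply Theorem~\ref{cap} with one $d$ suitable for all $\bm K\in\Omega$. For two disjoint sessions, divide every key unit and bank unit in half and run ME separately for each session. Each receives half of its own min-cut.
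\end{IEEEproof}
The upper bounds hold for all causal policies, including nonlinear ones. They use banks that are emptied on a fixed schedule and are proved in Appendices~\ref{appB} and \ref{appC}.

\section{Comparison with Routing Policies}\label{compare}
Call a policy \emph{uncoded} if the following holds at the end of every slot $t<T$, conditionally on each value of $F$. There are mutually independent random strings such that each node's state determines, and is determined by, some subset of them. We say that the node \emph{holds} those strings.

Publishing the XOR of two uniform strings of equal length merges them into one string. The class therefore includes hop-by-hop encryption of uniform packets, as in \cite{tqd,zhou}, as well as XOR key swapping. It allows splitting, duplication, and centralized control.

\begin{theo}[Coding Is Necessary]\label{uncoded}
Let $m=2$.
\begin{enumerate}
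\item For every $D\ge1$, there is a network with $5D+2$ nodes and periodic bank sizes with the following property. For any number of periods, there is a finite set of sample paths on all of which ME delivers at least $2^D$ units per period. No target achievable by uncoded policies exceeds $(4/3)^D$ units per period on all of them.
\item There is a six-node network with constant unit banks and keys that are i.i.d.\ over slots (but dependent across links) for which $C\ge0.36$, while uncoded policies achieve at most $0.32$ units per slot on average.
\end{enumerate}
\end{theo}
The proof is in Appendix~\ref{appD}.

\section{Conclusion}
With finite secret storage, the capacity of a trusted-node QKD network for a star or a triangle of sessions is given by undirected space-time cuts. Relays attain it by publishing random combinations of what they know and then erasing. The same rule has the optimal competitive ratio for multicast and for two disjoint sessions. We have not determined the ratio for many disjoint sessions, the ratios when banks must be constant, or the capacity when classical links are the bottleneck.

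\appendix
\subsection{Proof of the converse in Theorem~\ref{cap}}\label{appA}
We follow the monotone method of \cite{maurer,cms}. In all appendices, entropies are computed for a fixed sample path, conditioned on the current $F$, and divided by $\ell$. A set of nodes stands for their joint state. For $U\subseteq V$ and for partitions of $V$ into blocks $U_i$, define
\begin{align*}
\Phi(U)&=I(U;V\setminus U),\\
\Psi(U_1,\dots,U_p)&=\textstyle\sum_iH(U_i)-H(V),\\
\Xi(U_1,\dots,U_4)&=\textstyle\sum_{i=1}^4\Phi(U_i)-\Phi(U_1\cup U_2).
\end{align*}
Note that $\Phi$ is the case $p=2$ of $\Psi$.

\begin{lem}\label{mono}
(a) None of these quantities increases under a local step, a public step, or the arrival of a key with both ends in one block. (b) A key unit with exactly one end in $U$ raises $\Phi(U)$ by 1. (c) At the end of slot $t$, moving a relay $v$ into or out of $U$ changes $\Phi(U)$ by at most $B_v(t)$.
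\end{lem}
\begin{IEEEproof}
(a) By symmetry, assume that the event occurs in $U_1$. The chain rule gives
\begin{align*}
\Psi&=\textstyle\sum_{i\ge2}I(U_1\cup\dots\cup U_{i-1};U_i),\\
\Xi&=I(U_1;U_2)+I(U_1;U_2\mid U_3\cup U_4)+\Phi(U_3)+\Phi(U_4).
\end{align*}
Each term has the form $I(X;Y\mid Z)$ with $U_1$ contained in $X$ and disjoint from $Y$ and $Z$. A local step or an internal key cannot increase it, by data processing. Publishing a function $f$ of the state of $U_1$ and $F$ lowers it by $I(f;Y\mid Z)\ge0$.

(b) The new key is independent of everything else.

(c) For $v\notin U$ and $U'=V\setminus(U\cup\{v\})$, the change is $I(v;U')-I(v;U)$. Both terms lie in $[0,B_v(t)]$.
\end{IEEEproof}

At the end of the frame, replace each user's state by its output keys. This is a local step. Conditional entropy is uniformly continuous: at total variation distance $\varepsilon$, it changes by $O(\varepsilon\log|\mathcal X|)+o(1)$ bits, where $\mathcal X$ is the alphabet of the conditioned variable \cite{winter}. For a fixed target, the final values of $\Phi,\Psi,\Xi$ are therefore within $o(1)$ of their values for ideal keys. Here and below, $o(1)$ tends to zero with $\varepsilon$, uniformly in $\ell$.

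Now take a minimum cut for $S$. Let $U_t\subseteq V$ be the nodes on the side of $S$ in slot $t$, so that $U_t\cap A=S$. Follow $\Phi(U_t)$, which starts at zero. By Lemma~\ref{mono}, it rises during slot $t$ by at most the number of cut key edges in that slot. Passing from $U_t$ to $U_{t+1}$ adds at most the number of cut bank edges between the two slots. Its final value is thus at most $\lambda(S)$. For ideal keys, that value is at least the sum of $r_c$ over the sessions split by $S$. Letting $\varepsilon\to0$ proves the converse. \hfill$\blacksquare$

\subsection{A recursive family of sample paths}\label{appB}
Fix an even $k\ge4$ and a depth $D$, and put $g_j=(k/2)^j$. For each \emph{level} $j=1,\dots,D$, take a hub $h_j$ and a set $L_j$ of $k$ leaves. These are the relays, and $\mathcal G$ is complete. Define blocks of slots as follows, with no keys other than those listed.
\begin{itemize}
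\item $\Link_0(u,u')$ is one slot in which $uu'$ generates one unit.
\item $\Star_j$ consists of $\Link_{j-1}(h_j,v)$ for each $v\in L_j$ in turn.
\item $\Link_j(u,u')$ is a $\Star_j$ followed by a \emph{closing slot}. In that slot, for some \emph{half} $S\subset L_j$ of size $k/2$, each leaf in $S$ generates $g_{j-1}$ units with $u$. Each other leaf generates $g_{j-1}$ units with $u'$.
\end{itemize}
Relays of level $j$ have bank size $kg_{j-1}$ at the end of each slot of a $\Star_j$, except that $h_j$ has bank size zero at the end of its last slot. At all other times their bank size is zero.

A \emph{base path} is $\Link_D(1,2)$, with any choice of the halves. The bank schedule does not depend on that choice.

\begin{lem}\label{paths}
If a $\Star_j$ ends in slot $t$, then $\mathcal H$ has edge-disjoint paths, $g_{j-1}$ from $(h_j,t)$ to $(v,t+1)$ for each $v\in L_j$. If a $\Link_j(u,u')$ ends in slot $t$, it contains $g_j$ edge-disjoint paths from $(u,t)$ to $(u',t)$, using only its own key edges and bank edges of levels at most $j$.
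\end{lem}
\begin{IEEEproof}
The claim is clear for $\Link_0$. In a $\Star_j$, extend the paths of each $\Link_{j-1}(h_j,v)$ along the bank edges of $h_j$ and $v$. There are enough of these edges. For $\Link_j$, pair the paths to $S$ with those to $L_j\setminus S$ and add the closing edges. This gives $(k/2)g_{j-1}=g_j$ edge-disjoint trails, each containing a path.
\end{IEEEproof}

\begin{lem}\label{indep}
On a base path, at the end of any $\Star_j$, the following are mutually independent given $F$: the joint state of $L_j$, the state of each user, and the joint state of the remaining relays.
\end{lem}
\begin{IEEEproof}
Let $U$ consist of all relays of level at most $j$. Their states are empty when the $\Star_j$ begins, and no key crosses $U$ during it. So $\Phi(U)=0$ at its end. At that time the nodes of $U\setminus L_j$ are empty, which gives $\Phi(L_j)=0$. No user has yet received a key, so $\Phi(\{i\})=0$ for each user $i$.
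\end{IEEEproof}

\begin{lem}\label{rec}
Fix a causal policy and numbers $\alpha_0=1,\alpha_1,\dots,\alpha_D$. Suppose that whenever a base path reaches the end of a $\Star_j$ with $\Phi(\{v\})\le\alpha_{j-1}$ for all $v\in L_j$, some half $S$ has $\Phi(S)\le\alpha_j$. Then some base path ends with $\Phi(\{1\})\le\alpha_D$.
\end{lem}
\begin{IEEEproof}
Call an occurrence of $\Link_j(u,u')$ \emph{good} if it raises $\Phi(U)$ by at most $\alpha_j$ for each $U$ that splits $\{u,u'\}$, and does not raise $\Phi(U)$ for any other $U$. We show by induction that, whatever the earlier choices, the halves inside an occurrence can be chosen to make it good. By causality, later choices do not affect earlier distributions. Lemma~\ref{mono} settles $j=0$.

For $j\ge1$, make the $k$ inner occurrences good in turn. Each leaf starts empty and is an endpoint of only one of them. Hence $\Phi(\{v\})\le\alpha_{j-1}$ at the end of the $\Star_j$. Close with a half $S$ given by the hypothesis.

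Let $U\subseteq V$. Relays of level at most $j$ are empty before and after the $\Link_j$, so we may assume that $U$ contains none of them. No key crosses $U$ during the $\Star_j$, so $\Phi(U)$ does not rise there. Let $S'$ be the set of leaves joined to a member of $U$ in the closing slot. Since $\Phi(L_j)=0$, just before that slot we have
\[
\Phi(U\cup S')=\Phi(U)+\Phi(S').
\]
If $U$ splits $\{u,u'\}$, then $S'$ is $S$ or $L_j\setminus S$, and $\Phi(S')=\Phi(S)\le\alpha_j$. Otherwise $S'$ is $\emptyset$ or $L_j$, and $\Phi(S')=0$. No key crosses $U\cup S'$ in the closing slot, and the leaves are empty after it. The occurrence is therefore good.
\end{IEEEproof}

\subsection{Proof of the upper bounds in Theorem~\ref{ratio}}\label{appC}
A \emph{test path} of level $j$ follows a base path to the end of some $\Star_j$. In the next slot, each leaf in $L_j$ generates $g_{j-1}$ units with a user assigned to it. No further keys arrive. Let $\Omega$ consist of all base and test paths. A causal policy must be ready for a test at the end of every $\Star_j$.

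A clairvoyant policy obtains one unit from each member of a family of edge-disjoint trees in $\mathcal H$. Every vertex publishes the XORs of pairs of units on its incident edges in the same tree. This leaves one secret unit per tree, known to all users on it. We combine this with Lemma~\ref{paths} to select targets on test paths. On other paths the target is zero.

In each case below, we assume that a larger ratio is attainable and find a constant $\beta>1$, independent of $D$, for which the hypothesis of Lemma~\ref{rec} holds with
\begin{equation}\label{recursion}
\alpha_j=k\alpha_{j-1}-\beta g_j.
\end{equation}
This recursion gives $\alpha_j/g_j=\beta-2^j(\beta-1)$. For large $D$, we get $\alpha_D<0$, contradicting $\Phi\ge0$. We fix such a $D$ first and then take $\varepsilon$ sufficiently small.

\paragraph*{Multicast} Suppose that a ratio $\rho>m/(2(m-1))$ is attainable. Fix $\beta$ with $1<\beta<2(m-1)\rho/m$. Take $k=2m$ and assign two leaves to each user. A clairvoyant policy delivers $2g_{j-1}$ units on a test of level $j$, so the causal policy must deliver $2\rho g_{j-1}$.

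At the end of a $\Star_j$, define $\tau(S)=\sum_{v\in S}H(v)-H(S)$ for $S\subseteq L_j$. Let block $U_i$ contain user $i$ and its two leaves, and put all other nodes in $U_1$. By Lemma~\ref{indep} and subadditivity of entropy, $\Psi\le\tau(L_j)$. On the test path, no later key crosses this partition. Lemma~\ref{mono} then gives
\[
\tau(L_j)\ge(m-1)\,2\rho g_{j-1}-o(1)\ge\beta g_j.
\]
Suppose that $\Phi(\{v\})\le\alpha_{j-1}$ for each leaf. Adding a leaf $v$ to a set $S$ raises $\tau$ by $I(v;S)\le\alpha_{j-1}$. Every half $S$ therefore has $\tau(S)\ge\tau(L_j)-k\alpha_{j-1}/2$. Using $\Phi(L_j)=0$,
\begin{align*}
\Phi(S)&=\tau(L_j)-\tau(S)-\tau(L_j\setminus S)\\
&\le k\alpha_{j-1}-\tau(L_j)\le k\alpha_{j-1}-\beta g_j,
\end{align*}
as required by \eqref{recursion}.

\paragraph*{Disjoint sessions} Let $\{1,2\}$ and $\{3,4\}$ be sessions, and give all others target zero. Suppose that a ratio $\rho>1/2$ is attainable, and fix $1<\beta<2\rho$. Take $k=4$ and assign leaf $v_i$ to user $i$. A clairvoyant policy delivers $g_{j-1}$ units to each of the two sessions on a test of level $j$.

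Let $U_i=\{i,v_i\}$, with all other nodes added to $U_1$, and let $S=\{v_1,v_2\}$. By Lemma~\ref{indep}, at the end of the $\Star_j$,
\[
\Xi=\textstyle\sum_i\Phi(\{v_i\})-\Phi(S).
\]
Ideal keys of $r$ units per session have $\Xi=4r$. No later key crosses the partition on the test path, so Lemma~\ref{mono} gives $\Xi\ge4\rho g_{j-1}-o(1)\ge\beta g_j$. If every leaf has $\Phi(\{v_i\})\le\alpha_{j-1}$, then $\Phi(S)\le4\alpha_{j-1}-\beta g_j$. This is again \eqref{recursion}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{uncoded}}\label{appD}
For an uncoded policy, $\Phi(U)$ is the total entropy of the strings whose set of holders is split by $U$, averaged over $F$.

\paragraph*{Part 1} Use Appendix~\ref{appB} with $k=4$, and let each period be a base path. Lemma~\ref{paths} gives $2^D$ edge-disjoint paths per period, so the claim about ME follows from Theorem~\ref{cap}.

At the end of a $\Star_j$ we have $\Phi(L_j)=0$, so a non-constant string held by a leaf is held only by leaves. If it has $\nu\ge2$ holders, it contributes $\nu$ times its entropy to $\sum_{v\in L_j}\Phi(\{v\})$. A uniformly random half splits these holders with probability $2/3$, $1$, or $1$ for $\nu=2$, $3$, or $4$. Each probability is at most $\nu/3$. Hence some half has
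\[
\Phi(S)\le\tfrac13\textstyle\sum_{v\in L_j}\Phi(\{v\}).
\]
The hypothesis of Lemma~\ref{rec} holds with $\alpha_j=(4/3)^j$. Its proof uses only the property $\Phi(L_j)=0$ from Lemma~\ref{indep}, and that property holds in every period. We can thus make every period good, so that each raises $\Phi(\{1\})$ by at most $(4/3)^D$.

\paragraph*{Part 2} Take two users and a set $L$ of four relays with unit banks, and let $p=1/10$. With probability $1-p$, a slot is \emph{inner}: each link within $L$ generates two units. With probability $p$, it is \emph{outer}: for a uniformly random half $S\subset L$, each relay in $S$ generates two units with user 1, and each other relay two units with user 2.

Two consecutive slots of different types give two edge-disjoint paths between the users. Each path enters $S$ in the outer slot, crosses to $L\setminus S$ in the inner slot, and returns. Together they use each bank edge between these slots once, and each link at most once per slot. A slot has at most two neighbors, so all these paths can be chosen edge-disjoint. Thus $C\ge4p(1-p)=0.36$.

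For the upper bound, let $U_t=\{1\}\cup S$ in an outer slot. In an inner slot, let $U_t$ be $\{1\}$ or $\{1\}\cup L$, according to an independent fair coin used only in the analysis. No key crosses $U_t$ in slot $t$. So $\Phi$ can rise only when $U_t$ is replaced by $U_{t+1}$ at the end of a slot. By causality, $U_{t+1}$ is independent of the history at that time.

Consider a string held by $\nu$ relays. If $\nu=0$ or both users hold it, its contribution does not change. For the other strings, there are two cases.
\begin{itemize}
\item Slot $t$ is outer. Then $U_{t+1}$ splits the holders with probability at most $1/2$ if $\nu=1$, and hence at most $\nu/2$ in general.
\item Slot $t$ is inner. Then the splitting probability rises by $p(\pi_{\rm out}-\pi_{\rm in})$, where $\pi_{\rm out}$ and $\pi_{\rm in}$ are its values for the two slot types. If no user holds the string, $\pi_{\rm in}=0$ and $\pi_{\rm out}\le\nu/3$. If one user holds it, $\pi_{\rm in}=1/2$, while $\pi_{\rm out}=1/2$ for $\nu=1$ and $\pi_{\rm out}\le1$ otherwise. The rise is therefore at most $p\nu/3$.
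\end{itemize}
The banks limit the sum of $\nu$ times entropy, over all strings, to 4. The expected rise of $\Phi$ per slot is thus at most
\[
2p+(1-p)\frac{4p}{3}=0.32.
\]
The delivered key is at most the final value of $\Phi(U_T)$ plus $o(1)$, which completes the proof. \hfill$\blacksquare$

\end{document}
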